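# Neural Collapse at Typical Points: A Volumetric Analysis over the Oblique Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** With normalized features and classifiers, the cross-entropy loss of the unconstrained feature model lives on a compact Riemannian manifold. Its minimizers and critical points have been studied closely. We ask what a uniformly random point of a given sublevel set looks like when the classes are large. The answer changes abruptly at a critical loss $\ell_c$, which lies within $\tau^2/d$ of the chance level $\log K$. Here $\tau$ is the temperature parameter, $d$ the feature dimension, and $K<d$ the number of classes. Above $\ell_c$, the volume exponent is linear in the loss, the typical model is calibrated, and its classifier is not a simplex equiangular tight frame (ETF). Below $\ell_c$, the typical classifier converges to an exact simplex ETF aligned with the class means, although the features do not collapse. For each $\tau$, we prove this at every loss level once $d$ exceeds a threshold independent of $K$. For tempered posteriors, the transition occurs precisely at the Bayes posterior. The main tool is a new extremal inequality for the regular simplex.

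## 1 Introduction

Papyan, Han and Donoho [15] found that long training drives the last layer of a deep classifier toward a rigid configuration, which they named *neural collapse* (NC):

- **(NC1) Variability collapse:** all features with the same label coincide.
- **(NC2) Simplex ETF:** the class means are the vertices of a centered regular simplex.
- **(NC3) Self-duality:** each classifier vector points along its class mean.

The unconstrained feature model (UFM) [12] explains this by treating the features as free variables. Yaras, Wang, Zhu, Balzano and Qu [19] placed all features and classifiers on unit spheres. They proved that the minimizers on this *oblique manifold* satisfy NC1–NC3. They also showed that the other critical points are strict saddles when $d>K$ and $\tau$ is not too large.

**Motivations & contributions.** Unlike the parameter space of the weight-decay model, the oblique manifold carries a canonical probability measure, its normalized volume. So we may ask:

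> *Among all configurations that achieve a given loss, how much of neural collapse do most of them exhibit?*

This separates what optimization must produce from what a moderately good fit already makes overwhelmingly likely. We show the following in the limit of large classes.

- *NC2 and NC3 are typical far from the minimum.* They hold exactly, up to the length of the class means, once the loss is below an explicit value $\ell_c\ge\log K-\tau^2/d$. NC1 fails at all of these levels.
- *The threshold is sharp.* Above $\ell_c$, the typical classifier stays away from every simplex ETF.
- *The ETF is a cold posterior effect.* Under the density proportional to the $\beta$-th power of the likelihood, all classifier vectors merge for $\beta<1$, and they form an ETF for $\beta>1$.

The statements above $\ell_c$, and for $\beta\le1$, hold for all $\tau$ and all $d>K$. We cover the entire range below $\ell_c$ when also $d\ge C\tau^2e^{C\tau}$, for an absolute constant $C$. Without this condition we cover part of that range.

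**Prior arts and related works.** Global minimizers of the UFM are described in [6, 10, 19, 20]. There are extensions to other normalized losses [9] and to many classes [1, 7]. The closest result away from the minimum is that of Pan and Cao [14]. They show that every point within $\epsilon$ of the optimal loss satisfies NC approximately, with errors that vanish as $\epsilon\to0$. Our result concerns most points, allows a fixed and large optimality gap, and has no limiting error in NC2 or NC3. In [15], the ETF is derived as an optimal codebook in the limit of vanishing feature noise, whereas our feature noise does not vanish. Wu and Mondelli [18] study NC1 for entropy-regularized mean-field networks.

Counting solutions by volume goes back to Gardner [5], and the cold posterior effect was documented in [17]. Our free energy is an instance of the variational information bottleneck [2]; see [16] for a connection between the bottleneck and NC. The linear branch above $\ell_c$ has the same origin as the linear bottleneck curve for deterministic labels [8]. Our main contribution is the identification of the optimal classifier beyond that branch.

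**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The $e_k$ are the standard basis vectors, and $\mathbf 1$ is the all-ones vector. The uniform probability measure on $\mathbb S^{d-1}$ is $dh$. The oblique manifold $\mathcal{OB}(d,K)$ consists of the $d\times K$ matrices with unit columns.

## 2 Volumetric Formulation with Spherical Constraints

### 2.1 Sublevel Sets over the Product of Spheres

Throughout, $d>K\ge2$ and $\tau>0$. Each class has $n$ samples, and $N=nK$. For $W=[w_1,\dots,w_K]$, let $p(h;W)=\operatorname{softmax}(\tau W^\top h)$. The loss of [19] is

$$f(W,H)=-\frac1N\sum_{k=1}^K\sum_{i=1}^n\log p_k(h_{k,i};W),\qquad (W,H)\in\mathcal{OB}(d,K)\times\mathcal{OB}(d,N).$$

We call $W$ a *simplex ETF* if

$$W^\top W=G^\star:=\frac{KI-\mathbf 1\mathbf 1^\top}{K-1}.$$

All such matrices are orthogonal images of one of them, $W^\star$. By [19, Theorem 3.1], the minimum of $f$ is

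$$f_{\min}=\log\big(1+(K-1)e^{-K\tau/(K-1)}\big),$$

attained exactly when $W$ is a simplex ETF and $h_{k,i}=w_k$ for all $k,i$.

Let $\operatorname{vol}$ be the product of the uniform probability measures on the $K+N$ spheres. We study $\operatorname{vol}$ conditioned on

$$\mathcal S_\ell=\{(W,H):f(W,H)\le\ell\},\qquad f_{\min}<\ell<\log K.$$

### 2.2 Free Energy of a Classifier

For $\beta>0$, define

$$Z_k=\int p_k(h;W)^\beta\,dh,\qquad F_\beta(W)=\frac1K\sum_{k=1}^K\log Z_k,\qquad \mu_k^{\beta,W}=\frac{p_k^\beta\,dh}{Z_k}.$$

Integrating $e^{-\beta Nf(W,H)}$ over $H$ gives $e^{NF_\beta(W)}$. When the features of class $k$ are drawn from $\mu_k^{\beta,W}$, the mean loss is

$$\ell_\beta(W)=-\partial_\beta F_\beta(W)=-\frac1K\sum_k\int\log p_k\,d\mu_k^{\beta,W}.$$

Its derivative in $\beta$ is minus the average variance of $\log p_k$. Hence it is strictly decreasing unless all columns of $W$ coincide. Moreover, $\ell_\beta(W^\star)\to f_{\min}$ as $\beta\to\infty$.

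With $\operatorname{Ent}(p)=-\sum_kp_k\log p_k$, the *critical loss* is

$$\ell_c:=\ell_1(W^\star)=\int\operatorname{Ent}\big(p(h;W^\star)\big)\,dh .$$

We call $W$ *balanced* if $\int p_k\,dh=1/K$ for every $k$. Any $W$ whose Gram matrix is invariant under a transitive group of label permutations is balanced.

## 3 Main Theoretical Analysis

We first determine the maximizers of $F_\beta$, and then use them to describe the sublevel sets.

### 3.1 Global Optimality Condition for the Free Energy

**Theorem 3.1 (Maximizers of the Free Energy).** *There are absolute constants $C_0,C_1$ such that the maximizers of $F_\beta$ over $\mathcal{OB}(d,K)$ are as follows.*

- *For $0<\beta<1$, they are exactly the $W$ with $w_1=\dots=w_K$.*
- *For $\beta=1$, they are exactly the balanced $W$.*
- *For $\beta>1$, they are exactly the simplex ETFs, provided that*

$$\beta\ge C_0e^{C_0\tau}\qquad\text{or}\qquad d\ge C_0\,\beta^{C_0}\tau^2. \tag{1}$$

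*In particular, they are exactly the simplex ETFs for every $\beta>1$ if*

$$d\ge C_1\tau^2e^{C_1\tau}. \tag{2}$$

The third assertion says that the regular simplex uniquely maximizes $\prod_k\int p_k^\beta\,dh$. Since $F_\beta(W)/\beta\to-\min_Hf(W,H)$, the lower bound on $f$ in [19] is its limit as $\beta\to\infty$.

The proof, in Appendix B, follows the segment from $G^\star$ to $W^\top W$. Each derivative along this segment raises the dimension of the sphere by two. For large $\beta$, we control the three resulting measures at once by applying the Brascamp–Lieb inequality to a test function that is singular at the boundary. For bounded $\beta$, we expand in $\tau/\sqrt d$. The leading terms vanish at $\beta=1$, and we use analyticity in $\beta$ to control the remainder there.

### 3.2 Typical Points of the Sublevel Sets

We say that *the features follow* $\mu^{\beta,W}$ if, for every $k$ and every bounded measurable function $u$,

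$$\frac1n\sum_{i=1}^nu(W,h_{k,i})-\int u(W,h)\,d\mu_k^{\beta,W}(h)\to0\quad\text{in probability}.$$

Let $\bar h_k$ be the mean feature of class $k$.

**Theorem 3.2 (Phase Transition).** *We have $\log K-\tau^2/d\le\ell_c<\log K$. Fix $d,K,\tau,\ell$, draw $(W,H)$ uniformly from $\mathcal S_\ell$, and let $n\to\infty$. All random limits below are in probability.*

- ***Calibrated phase.*** *Let $\ell_c<\ell<\log K$. Then*

$$\frac1N\log\operatorname{vol}(\mathcal S_\ell)\to\ell-\log K .$$

*The features follow $\mu^{1,W}$. The distance from $W$ to the compact set*

$$\mathcal B_\ell=\Big\{W\text{ balanced}:\int\operatorname{Ent}(p)\,dh=\ell\Big\}$$

*tends to zero, and this set contains no simplex ETF.*

- ***Frozen phase.*** *Let $f_{\min}<\ell<\ell_c$, and let $\beta>1$ solve $\ell_\beta(W^\star)=\ell$. Assume (1), which holds for all such $\ell$ under (2). Then*

$$\frac1N\log\operatorname{vol}(\mathcal S_\ell)\to\beta\ell+F_\beta(W^\star).$$

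*The features follow $\mu^{\beta,W}$, and there is a constant $\rho\in(0,1)$ such that, for every $k$,*

$$W^\top W\to G^\star,\qquad \bar h_k-\rho w_k\to0,\qquad \frac1n\sum_i|h_{k,i}-\bar h_k|^2\to1-\rho^2 .$$

The proof is in Appendix C. We note four consequences.

- *An exact ETF at nearly chance accuracy.* Suppose $\tau/\sqrt d$ is below a small absolute constant and $1<\beta\le2$. Then (1) holds. By (12) below, $\mu_k^{\beta,W^\star}$ is within $O(\tau/\sqrt d)$ of uniform in total variation. So NC2 and NC3 hold in the limit while the training accuracy is $1/K+O(\tau/\sqrt d)$.

- *Calibration.* Above $\ell_c$, the pooled features are asymptotically uniform, and the law of the label given the feature is the prediction $p$. Below $\ell_c$, that law is $\operatorname{softmax}(\beta\tau W^\top h)$. The typical model is then underconfident on its training set, and multiplying its logits by $\beta$ calibrates it.

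- *Why the classifier freezes.* Above $\ell_c$, all members of $\mathcal B_\ell$ carry the same exponential volume. For $K\ge4$, the circulant Gram matrices already supply a continuum of inequivalent members. The ETF takes over at the loss it attains when calibrated.

- *Tempered posteriors.* Under the measure proportional to $e^{-\beta Nf}\operatorname{vol}$, the density of $W$ is proportional to $e^{NF_\beta(W)}$. It therefore concentrates on the maximizers in Theorem 3.1. Under (2), the classifier jumps from rank one to a simplex ETF at $\beta=1$, which is the Bayes posterior for the uniform prior.

## 4 Conclusion & Discussion

In the normalized UFM with large classes, volume alone produces the simplex and self-duality after a small decrease of the loss. Variability collapse is typical only as the loss approaches its minimum.

**Large temperature parameters.** We conjecture that (1) is unnecessary. This is true for $K=2$. In that case $Z_1=Z_2=\frac12\int(p_1^\beta+p_2^\beta)\,dh$, which increases strictly with $|w_1-w_2|$ when $\beta>1$.

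For general $K$, we have only a heuristic as $\tau\to\infty$. Formally, $1-\sum_kZ_k$ becomes proportional to $\sum_{j<k}a_{jk}/|w_j-w_k|$, where $a_{jk}$ is the area of the decision boundary between classes $j$ and $k$. This sum is at least $(\sum a_{jk})^2/\sum a_{jk}|w_j-w_k|$. Among balanced partitions, the simplex minimizes the numerator by the Gaussian multi-bubble theorem [11]. It maximizes the denominator by the simplex mean width theorem [13].

**Training algorithms.** Our limit takes $n\to\infty$ first, and our constants are not optimized. The theorems describe the landscape and its Gibbs measures. They do not assert that gradient descent visits typical points.

---

# Appendix

**Organization of the appendices.** Appendix A differentiates the free energy. Appendices B and C prove Theorems 3.1 and 3.2.

**Notations.** Fix $W\in\mathcal{OB}(d,K)$ and put

$$\Delta=W^\top W-G^\star,\qquad G_\varepsilon=G^\star+\varepsilon\Delta,\qquad A=\tau G_\varepsilon^{1/2}\qquad(0\le\varepsilon\le1).$$

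The matrix $\Delta$ has zero diagonal, and $G_\varepsilon$ is positive semidefinite with unit diagonal. Define

$$\delta=\frac{\|\Delta\|_F}K,\qquad \delta_k=\frac{|\Delta e_k|}{\sqrt K},\qquad m=\Big|\frac1K\sum_kw_k\Big|.$$

The average of the $\delta_k^2$ is $\delta^2$. Since $G^\star\mathbf 1=0$,

$$\mathbf 1^\top\Delta\mathbf 1=K^2m^2,\qquad |(\Delta\mathbf 1)_j|\le Km. \tag{3}$$

## A Preliminaries

### A.1 Derivatives along a Segment of Gram Matrices

For $x$ in the unit ball of $\mathbb R^K$, let $\nu=1-|x|^2$. Put $q=(d-K-2)/2\ge-1/2$. For integers $t\ge0$, define

$$J_t[\psi]=\int_{|x|<1}\psi(Ax)\,\frac{\nu^{q+t}}{\Gamma(q+t+1)}\,dx .$$

After normalization, the weight is the law of the first $K$ coordinates of a uniform point of $\mathbb S^{d+2t-1}$. In particular, $J_0[\psi]/J_0[1]$ is the mean of $\psi$ at the logits of a uniform feature, for any classifier with Gram matrix $G_\varepsilon$.

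Let $\mathcal D=\sum_{j,l}\Delta_{jl}\partial_j\partial_l$. The next lemma is the spherical counterpart of the Gaussian interpolation formula of Plackett and Slepian.

**Lemma A.1.** *We have $J_t[1]=\pi^{K/2}/\Gamma(d/2+t)$. For smooth $\psi$,*

$$\frac{d}{d\varepsilon}J_t[\psi]=\frac{\tau^2}4J_{t+1}[\mathcal D\psi].$$

*Proof.* For $\psi(z)=e^{\mathrm i a^\top z}$, termwise integration gives the Bessel series

$$J_t[\psi]=\pi^{K/2}\sum_{r\ge0}\frac{(-\tau^2a^\top G_\varepsilon a/4)^r}{r!\,\Gamma(d/2+t+r)}.$$

Both claims follow in this case, because $\mathcal D\psi=-(a^\top\Delta a)\psi$. For general $\psi$, cut off outside a large ball and apply Fourier inversion. ∎

### A.2 Derivatives of Powers of the Softmax

Fix a class $k$. As functions of the logits $z$, put

$$p=\operatorname{softmax}(z),\qquad \varphi=(Kp_k)^\beta,\qquad g=e_k-p,$$

$$V=\operatorname{diag}(p)-pp^\top,\qquad \omega=\beta\Delta e_k-(\beta+1)\Delta p .$$

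**Lemma A.2.** *We have $\mathcal D\varphi=Q\varphi$, $\nabla Q=-2\beta V\omega$, and $\mathcal D^2\varphi=(Q^2+T)\varphi$, where*

$$Q=\beta^2g^\top\Delta g-\beta\operatorname{tr}(\Delta V)=-2\beta^2(\Delta p)_k+\beta(\beta+1)p^\top\Delta p,$$

$$T=2\beta(\beta+1)\operatorname{tr}(\Delta V\Delta V)-4\beta\,\omega^\top V\omega .$$

*Proof.* The Jacobian of $p$ is $V$, and $\nabla\varphi=\beta\varphi g$. This gives the first formula for $Q$. The second uses the zero diagonal of $\Delta$. Taking $\beta=1$ and varying $k$ gives $\mathcal Dp=-2V\Delta p$.

As a quadratic polynomial in $p$, the function $Q$ has gradient $-2\beta\omega$ and Hessian $2\beta(\beta+1)\Delta$. Hence $\nabla Q=-2\beta V\omega$ and

$$\mathcal DQ=4\beta\,\omega^\top V\Delta p+2\beta(\beta+1)\operatorname{tr}(\Delta V\Delta V).$$

Substitute these in $\mathcal D(Q\varphi)=(Q^2+2\beta g^\top\Delta\nabla Q+\mathcal DQ)\varphi$, and use $\beta\Delta g-\Delta p=\omega$. ∎

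Write $J_t=J_t[\varphi]$, $\Lambda_k(\varepsilon)=\log(J_0/J_0[1])$, and $\Phi=\frac1K\sum_k\Lambda_k$. Taylor's formula gives

$$F_\beta(W)-F_\beta(W^\star)=\Phi'(0)+\int_0^1(1-\varepsilon)\Phi''(\varepsilon)\,d\varepsilon. \tag{4}$$

By the two lemmas,

$$\Lambda_k'=\frac{\tau^2}4\frac{J_1[Q\varphi]}{J_0},\qquad \Lambda_k''=\frac{\tau^4}{16}\left(\frac{J_2[(Q^2+T)\varphi]}{J_0}-\frac{J_1[Q\varphi]^2}{J_0^2}\right). \tag{5}$$

The number $\Phi'(0)$ is a linear function of $\Delta$ that is invariant under relabeling the classes. To compute it, we may replace $\Delta$ by its average over all relabelings. By (3), this average is $\frac K{K-1}m^2(\mathbf 1\mathbf 1^\top-I)$. Since $\mathbf 1^\top g=0$ and $V\mathbf 1=0$, we obtain, for any $k$,

$$\Phi'(0)=\frac{\tau^2Km^2}{4(K-1)}\cdot\frac{J_1\big[(\beta\operatorname{tr}V-\beta^2|g|^2)\varphi\big]}{J_0}\bigg|_{\varepsilon=0}. \tag{6}$$

## B Proof of Theorem 3.1

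### B.1 An Upper Bound on the Curvature

Let $\mathbb E_t$ denote expectation under the density proportional to $\varphi(Ax)\nu^{q+t}$ on the unit ball. Put

$$R_t=J_t/J_{t+1},\qquad Y=(q+2)/\nu.$$

We use the Brascamp–Lieb inequality [4] in the following form (see also [3]). Let $e^{-U}$ be a probability density on an open convex set, with $U\in C^2$ and $\nabla^2U\succ0$. Then every square-integrable $C^1$ function $u$ satisfies

$$\operatorname{Var}u\le\mathbb E\big[\nabla u^\top(\nabla^2U)^{-1}\nabla u\big].$$

The idea of using it to bound the second derivative of a log-integral also comes from [4].

**Lemma B.1.** *For all $\beta>0$, $\tau>0$ and $d>K$,*

$$\Lambda_k''\le\frac{\tau^4}{16R_0R_1}\,\mathbb E_2\left[2\beta(\beta+1)\operatorname{tr}(\Delta V\Delta V)-\frac{4\beta\,\omega^\top V\omega}{1+\beta\tau^2/(2Y)}\right].$$

*Proof.* Comparing the weights in $J_0,J_1,J_2$ gives

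$$\mathbb E_2[YQ]=\frac{J_1[Q\varphi]}{J_2},\qquad \frac{q+1}{q+2}\,\mathbb E_2Y^2=\frac{J_0}{J_2}=R_0R_1 .$$

In particular, $Y$ is square-integrable. Equation (5) becomes

$$\Lambda_k''=\frac{\tau^4}{16R_0R_1}\left(\mathbb E_2T+\mathbb E_2Q^2-\frac{(\mathbb E_2[YQ])^2}{R_0R_1}\right). \tag{7}$$

Up to an additive constant, the potential of $\mathbb E_2$ is $U=-\log\varphi(Ax)-(q+2)\log\nu$. Its Hessian is $\Theta+vv^\top$, where

$$\Theta=\beta AVA+2YI,\qquad v=\sqrt{q+2}\,\frac{\nabla\nu}\nu .$$

Take $u=Q-\kappa Y$, with the constant $\kappa$ chosen so that $\mathbb E_2u=0$. Then

$$\nabla_xu=a+bv,\qquad a=-2\beta AV\omega,\qquad b=\frac{\kappa Y}{\sqrt{q+2}} .$$

For every vector $y$, Cauchy–Schwarz gives

$$\big(y^\top(a+bv)\big)^2\le(a^\top\Theta^{-1}a+b^2)\;y^\top(\Theta+vv^\top)y.$$

Thus $\nabla u^\top(\nabla^2U)^{-1}\nabla u\le a^\top\Theta^{-1}a+b^2$. Apply Brascamp–Lieb and move $\mathbb E_2b^2$ to the left:

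$$\mathbb E_2Q^2-2\kappa\,\mathbb E_2[YQ]+\kappa^2R_0R_1\le\mathbb E_2[a^\top\Theta^{-1}a].$$

The left side is at least its minimum over $\kappa$, which is $\mathbb E_2Q^2-(\mathbb E_2[YQ])^2/(R_0R_1)$.

It remains to bound the right side. The eigenvalues $\theta$ of $\beta AVA$ are at most $\beta\tau^2\operatorname{tr}(G_\varepsilon V)\le\beta\tau^2$. The eigenvalues of $\beta V^{1/2}A\Theta^{-1}AV^{1/2}$ are the numbers $\theta/(\theta+2Y)$. Therefore

$$a^\top\Theta^{-1}a\le4\beta\,\omega^\top V\omega\;\frac{\beta\tau^2}{\beta\tau^2+2Y}.$$

Substituting in (7) proves the lemma. ∎

### B.2 Large $\beta$ in Every Dimension

In this subsection $\beta\ge1$. The symbols $C$ and $1/c$ denote positive quantities bounded by $C'e^{C'\tau}$, with $C'$ absolute. Put $M=d+\beta\tau$. Since $|z_j|\le\tau$ for $z=Ax$,

$$e^{-2\tau}/K\le p_j\le e^{2\tau}/K,\qquad 1-p_k\ge e^{-2\tau}/2. \tag{8}$$

**Lemma B.2.** *For $t=0,1,2$,*

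$$cM\max(1-\varepsilon,1/\beta)\le R_t\le2M.$$

*Proof.* For a smooth vector field $X$, integration by parts gives

$$\int\operatorname{div}_x\big(\varphi(Ax)X\big)\frac{\nu^{q+t+1}}{\Gamma(q+t+2)}\,dx=2\int (x^\top X)\,\varphi(Ax)\frac{\nu^{q+t}}{\Gamma(q+t+1)}\,dx.$$

There is no boundary term, because $q+t+1>0$. The choice $X=x$ yields

$$2R_t=d+2t+\beta\,\mathbb E_{t+1}[g^\top z].$$

Since $|g^\top z|\le2\tau$, this proves the upper bound. It also proves the lower bound when $\beta\tau\le d/4$.

Now let $\beta\tau>d/4$, so that $M\le5\beta\tau$. Choose the constant unit vector $X=G_\varepsilon^{1/2}e_k$. The off-diagonal entries of $G_\varepsilon$ are at most $\varepsilon$, so

$$2R_t\ge\beta\tau\,\mathbb E_{t+1}\sum_{j\ne k}p_j\big(1-(G_\varepsilon)_{kj}\big)\ge cM(1-\varepsilon).$$

Finally, $\nu\le1$ gives $R_t\ge q+t+1\ge1/2\ge cM/\beta$. ∎

Let $P=I-\mathbf 1\mathbf 1^\top/K$ and $\delta_\circ=\|P\Delta P\|_F/K$. By (3), $\|\Delta(I-P)\|_F\le Km$. Hence

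$$\delta^2\le\delta_\circ^2+2m^2. \tag{9}$$

**Lemma B.3.** *With $\mathbb E_2$ and $\omega$ taken for class $k$ in the $k$-th term,*

$$\frac1{K^2}\sum_k|P\,\mathbb E_2\omega|^2\ge c\beta^2\delta_\circ^2-C\delta^2 .$$

*Proof.* Let $\Pi$ be the matrix whose $k$-th column is $\mathbb E_2p$ for class $k$. The vectors $P\,\mathbb E_2\omega$ are the columns of

$$\beta P\Delta(I-\Pi)-P\Delta\Pi.$$

The matrix $\Pi$ is column stochastic, and its entries obey (8). Thus $\|\Pi\|\le\|\Pi\|_F\le e^{2\tau}$.

By Doeblin's argument, $\Pi$ contracts the $\ell_1$ norm on $\mathbf 1^\perp$ by the factor $1-e^{-2\tau}$. Indeed, $\Pi-e^{-2\tau}\mathbf 1\mathbf 1^\top/K$ is nonnegative and has column sums $1-e^{-2\tau}$. For $y\perp\mathbf 1$ and $r\ge1$, it follows that

$$|\Pi^ry|\le e^{2\tau}K^{-1/2}\|\Pi^{r-1}y\|_1\le e^{2\tau}(1-e^{-2\tau})^{r-1}|y| .$$

So $\Xi=\sum_{r\ge0}\Pi^rP$ satisfies $\|\Xi\|\le1+e^{4\tau}$ and $(I-\Pi)\Xi=P$. Consequently

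$$\|P\Delta P\|_F\le C\|P\Delta(I-\Pi)\|_F.$$

Now apply $\|X_1-X_2\|_F^2\ge\frac12\|X_1\|_F^2-\|X_2\|_F^2$. ∎

**Proposition B.4.** *If $\beta\ge C_0e^{C_0\tau}$ with $C_0$ a large absolute constant, then*

$$F_\beta(W)-F_\beta(W^\star)\le-\frac{c\,\tau^4\beta^3}{M^2}\,\delta^2 .$$

*Proof.* We estimate the terms of (4).

*The first derivative.* We have $\operatorname{tr}V\le1$ and $|g|\ge1-p_k\ge c$. For $\beta\ge C$, equation (6), Lemma B.2 and $M\ge\beta\tau$ give

$$\Phi'(0)\le-\frac{c\tau^2\beta^2}M\,m^2\le-\frac{c\tau^4\beta^3}{M^2}\,m^2. \tag{10}$$

*The positive term of Lemma B.1.* By (8), $0\preceq V\preceq(e^{2\tau}/K)I$. Hence $\operatorname{tr}(\Delta V\Delta V)\le C\delta^2$. By Lemma B.2, this term contributes to (4) at most

$$\frac{C\tau^4\beta^2\delta^2}{M^2}\int_0^1\frac{(1-\varepsilon)\,d\varepsilon}{\max(1-\varepsilon,1/\beta)^2}=\frac{C\tau^4\beta^2\delta^2}{M^2}\Big(\frac12+\log\beta\Big). \tag{11}$$

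*The negative term of Lemma B.1.* Discard it for $\varepsilon>1/2$. For $\varepsilon\le1/2$, we have

$$\mathbb E_2\frac1Y=\frac{q+3}{(q+2)R_2}\le\frac CM,\qquad\text{so}\qquad\mathbb E_2\Big[1+\frac{\beta\tau^2}{2Y}\Big]\le C.$$

Also $\omega^\top V\omega=\min_s\sum_jp_j(\omega_j-s)^2\ge c|P\omega|^2/K$. Cauchy–Schwarz therefore gives

$$\mathbb E_2\frac{\omega^\top V\omega}{1+\beta\tau^2/(2Y)}\ge\frac cK\,|P\,\mathbb E_2\omega|^2.$$

Use $R_0R_1\le4M^2$, average over $k$, and apply Lemma B.3. Together with (10) and (11), this yields

$$F_\beta(W)-F_\beta(W^\star)\le\frac{\tau^4\beta^2}{M^2}\Big(-c\beta(m^2+\delta_\circ^2)+C(1+\log\beta)\delta^2\Big).$$

The claim follows from (9) once $\beta\ge C$. ∎

### B.3 Bounded $\beta$ in Large Dimension

Put $\sigma=\tau/\sqrt d$.

**Proposition B.5.** *If $\beta_1>1$ and $d\ge C_0\beta_1^{C_0}\tau^2$ with $C_0$ a large absolute constant, then*

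$$F_{\beta_1}(W)-F_{\beta_1}(W^\star)\le-\tfrac14(\beta_1-1)(\sigma^2m^2+\sigma^4\delta^2).$$

*Proof.* Let $B=\beta_1+2$, and let $\beta$ range over the *complex* disc $|\beta|<B$. Implied constants in this proof are bounded by $C'B^{C'}$, with $C'$ absolute. By taking $C_0$ large, we make $\sigma$ small compared with their reciprocals.

*Moment bounds.* Consider the probability measures $J_t[\cdot]/J_t[1]$ for $t=0,1,2$. Under each, $z_j/\tau$ is distributed as one coordinate of a uniform point of $\mathbb S^{d+2t-1}$. Hence $\mathbb Ee^{\pm z_j/\sigma}\le e^{1/2}$.

By convexity of $s\mapsto s^{\pm1/\sigma}$, the same bound holds with $\log(\frac1K\sum_le^{z_l})$ in place of $z_j$. Cauchy–Schwarz gives $\mathbb E\exp(|\log(Kp_j)|/(2\sigma))\le2e^{1/2}$. Therefore

$$Kp_j=1+O(\sigma),\qquad\varphi=1+O(\sigma)\qquad\text{in }L^5, \tag{12}$$

uniformly in $j,k,K,\varepsilon$ and $\beta$.

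In particular, $J_0/J_0[1]$ is close to $1$. With the principal logarithm, $\Lambda_k$ is holomorphic in $\beta$, and (4)–(6) extend to the disc.

Every integrand below is $\varphi$ times a polynomial of degree at most four in $p$. We estimate a polynomial of degree $r$ in $L^{5/r}$, using Hölder's inequality for products and Minkowski's inequality for sums.

*The second derivative.* By (3) and (12),

$$(\Delta p)_j=O(m+\sigma\delta_j),\qquad p^\top\Delta p=O(m+\sigma\delta).$$

It follows that $Q$ and $p^\top\omega$ are $O(m+\sigma\delta_k+\sigma\delta)$, and that $\omega_j=\beta\Delta_{jk}+O(m+\sigma\delta_j)$.

Put $\eta_k=\sigma(\delta_k^2+\delta^2)+m^2/\sigma$, and note that $m\delta_k\le\eta_k$. Then $Q^2=O(\eta_k)$, and

$$\omega^\top V\omega=\sum_jp_j\omega_j^2-(p^\top\omega)^2=\beta^2\delta_k^2+O(\eta_k),$$

$$\operatorname{tr}(\Delta V\Delta V)=\sum_{j,l}p_jp_l\Delta_{jl}^2-2\sum_jp_j(\Delta p)_j^2+(p^\top\Delta p)^2=\delta^2+O(\eta_k).$$

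Lemma A.1 gives $J_1[1]/J_0[1]=2/d$ and $J_2[1]/J_0[1]=4/(d(d+2))$. Substituting in (5) and averaging over $k$, we find

$$\Phi''(\varepsilon)=\frac{\tau^4}{4d(d+2)}\big(2\beta(\beta+1)-4\beta^3\big)\delta^2+O(\sigma^5\delta^2+\sigma^3m^2).$$

*The first derivative.* Both $\operatorname{tr}V=1-|p|^2$ and $|g|^2=1-2p_k+|p|^2$ equal $1-1/K+O(\sigma)$. By (6),

$$\Phi'(0)=-\tfrac12\beta(\beta-1)\sigma^2m^2+O(\sigma^3m^2).$$

*The remainder.* Let $\zeta=\sigma^2m^2+\sigma^4\delta^2$. Equation (4) now reads

$$F_\beta(W)-F_\beta(W^\star)=-\beta(\beta-1)\left[\frac{\sigma^2m^2}2+\frac{(2\beta+1)\tau^4\delta^2}{4d(d+2)}\right]+\mathcal E(\beta), \tag{13}$$

where $\mathcal E$ is holomorphic and $O(\sigma\zeta)$ on the disc.

At $\beta=1$ we have $\sum_kZ_k=1$. The AM–GM inequality gives $F_1(W)\le-\log K=F_1(W^\star)$, so $\mathcal E(1)\le0$. Cauchy's estimate gives $\mathcal E'=O(\sigma\zeta)$ on $[1,\beta_1]$. For $C_0$ large, we conclude that

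$$\mathcal E(\beta_1)\le\tfrac18(\beta_1-1)\zeta.$$

At $\beta=\beta_1$, the bracket in (13) is at least $\frac38\zeta$. This proves the proposition. ∎

*Proof of Theorem 3.1.* For $0<\beta\le1$, concavity of $\log s$ and of $s^\beta$ gives

$$F_\beta(W)\le\log\int\frac1K\sum_kp_k^\beta\,dh\le-\beta\log K .$$

For $\beta<1$, equality holds exactly when $p$ is uniform for every $h$, that is, when all the $w_k$ coincide. For $\beta=1$, it holds exactly when all the $Z_k$ are equal.

For $\beta>1$, apply Propositions B.4 and B.5, noting that $\delta=0$ exactly for simplex ETFs. Finally, choose $C_1$ so that (2) implies the second condition in (1) whenever the first fails. ∎

## C Proof of Theorem 3.2

The passage from free energy to volume uses Cramér's exponential tilting.

**Lemma C.1.** *Let $\beta>0$. Suppose that $W_0$ maximizes $F_\beta$ and that $\ell_\beta(W_0)=\ell<\log K$. Then*

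$$\frac1N\log\operatorname{vol}(\mathcal S_\ell)\to\beta\ell+F_\beta(W_0).$$

*For a uniform point of $\mathcal S_\ell$, the features follow $\mu^{\beta,W}$. Moreover, $F_\beta(W)\to F_\beta(W_0)$ and $\ell_\beta(W)\to\ell$ in probability.*

*Proof.* Let $\mathbb P_{\beta,W}$ be the law under which the features are independent and $h_{k,i}\sim\mu_k^{\beta,W}$. Its density with respect to the uniform law of $H$ is $e^{-N(\beta f+F_\beta(W))}$. For any level $s$ and measurable $\mathcal A\subseteq\mathcal S_s$, it follows that

$$\operatorname{vol}(\mathcal A)\le\int e^{N(\beta s+F_\beta(W))}\,\mathbb P_{\beta,W}\big((W,H)\in\mathcal A\big)\,dW. \tag{14}$$

This gives the upper bound on $\operatorname{vol}(\mathcal S_\ell)$.

For the lower bound, take $\beta'>\beta$. Since $\ell<\log K$, the columns of $W_0$ are not all equal, so $\ell':=\ell_{\beta'}(W_0)<\ell$. Put $\eta=(\ell-\ell')/2$. By the law of large numbers under $\mathbb P_{\beta',W_0}$, the set $\{H:|f(W_0,H)-\ell'|\le\eta\}$ has volume at least

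$$\tfrac12\exp\big(N(\beta'(\ell'-\eta)+F_{\beta'}(W_0))\big)$$

for large $n$. For these $H$, we have $f(W,H)\le\ell$ whenever each column of $W$ is within $\eta/(2\tau)$ of the corresponding column of $W_0$. That neighborhood has positive volume independent of $n$. Let $n\to\infty$ and then $\beta'\downarrow\beta$ to obtain the volume exponent.

Now fix $\eta>0$. By (14), each of the following subsets of $\mathcal S_\ell$ has a strictly smaller exponent:

- the set where $F_\beta(W)\le F_\beta(W_0)-\eta$;
- the set where $f\le\ell-\eta$;
- the set where a class average of a given bounded function $u$ differs from $\int u\,d\mu_k^{\beta,W}$ by more than $\eta$.

For the last set, apply Hoeffding's inequality under $\mathbb P_{\beta,W}$, uniformly in $W$. So all three sets have vanishing conditional probability. Taking $u=-\log p_k$ shows that $f-\ell_\beta(W)\to0$, and hence that $\ell_\beta(W)\to\ell$. ∎

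*Proof of Theorem 3.2.*

*The critical loss.* At $W^\star$, the vector $p$ is not identically uniform, so $\ell_c<\log K$. The logits $z=\tau W^{\star\top}h$ sum to zero, so

$$\operatorname{Ent}(p)=\log\sum_je^{z_j}-p^\top z\ge\log K-p^\top z.$$

The vector field $\tau W^\star p$ on $\mathbb R^d$ has divergence $\tau^2\operatorname{tr}(G^\star V)\le\tau^2$. The divergence theorem gives $\int p^\top z\,dh\le\tau^2/d$, which proves the bound on $\ell_c$.

*The calibrated phase.* For $0\le s\le1$, classifiers with Gram matrix $(1-s)G^\star+s\mathbf 1\mathbf 1^\top$ are balanced. Along this path, $\ell_1$ moves continuously from $\ell_c$ to $\log K$. So some balanced $W_0$ has $\ell_1(W_0)=\ell$.

Apply Lemma C.1 with $\beta=1$ and $F_1(W_0)=-\log K$. For balanced $W$, we have $\ell_1(W)=\int\operatorname{Ent}(p)\,dh$. Hence

$$\mathcal B_\ell=\{W:F_1(W)=-\log K,\ \ell_1(W)=\ell\}.$$

By continuity and compactness, $W$ approaches this set. It contains no simplex ETF, because $\ell\ne\ell_c$.

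*The frozen phase.* By Theorem 3.1, Lemma C.1 applies with $W_0=W^\star$. The only maximizers are simplex ETFs, so compactness gives $W^\top W\to G^\star$.

At a simplex ETF, $\mu_k^{\beta,W}$ is invariant under all orthogonal maps that fix $w_k$ and permute the other columns. These maps have $\mathbb Rw_k$ as their common fixed space. The mean of $\mu_k^{\beta,W}$ is therefore $\rho w_k$, where $\rho$ depends neither on $k$ nor on the choice of ETF.

Since $w_k^\top(w_k-w_j)>0$ for $j\ne k$, the function $p_k$ increases strictly in the direction $w_k$. Pairing each $h$ with its reflection in $w_k^\perp$ gives $\rho>0$. The measure has a density on the sphere, so $\rho<1$.

The mean of $\mu_k^{\beta,W}$ is continuous in $W$, and the features follow $\mu^{\beta,W}$. Thus $\bar h_k-\rho w_k\to0$. Finally,

$$\frac1n\sum_i|h_{k,i}-\bar h_k|^2=1-|\bar h_k|^2\to1-\rho^2 .\qquad∎$$
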